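\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\usepackage[linkcolor=blue,colorlinks=true]{hyperref}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\theoremstyle{definition}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{rem}[dfn]{Remark}
\newtheorem{exm}[dfn]{Example}

\newcommand{\A}{\mathcal{A}}

\title{A Short Proof of Linear Convergence for an Inertial Type Projection Algorithm for Quasi-Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Yao, Jolaoso and Shehu proposed an inertial type gradient projection algorithm for strongly monotone, Lipschitz continuous quasi-variational inequalities in Hilbert spaces, together with a linear convergence theorem. We give a short, self-contained proof of that theorem under its original hypotheses. The iterate and the extrapolated point lie in a common ball around the solution, and a single triangle inequality shrinks the radius by a fixed factor at every step. The factor is explicit, and it is attained in an example. The same example shows that the factor claimed in the original proof is incorrect.
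\end{abstract}

\section{Introduction}

Let $H$ be a real Hilbert space, let $\A:H\to H$ be an operator, and let a nonempty closed convex set $K(x)\subset H$ be attached to every $x\in H$. The \textit{Quasi-Variational Inequality} (QVI) with these data asks for a point $x_*$ satisfying
\begin{equation}\label{qvi}
x_*\in K(x_*)\quad\text{and}\quad \langle \A(x_*),x-x_*\rangle\ge 0\ \text{ for all }x\in K(x_*).
\end{equation}
A constant map $K$ gives the classical variational inequality.\\

\noindent
Many projection methods for \eqref{qvi} are built from the map
\begin{equation}\label{T}
T(u):=P_{K(u)}(u-\gamma\A(u)),
\end{equation}
where $P_C$ is the metric projection onto $C$ and $\gamma>0$ is a step size. Under standard hypotheses $T$ is a contraction; see \cite{NO,NS}. The iteration $x_{k+1}=T(x_k)$ and its extragradient and relaxed variants are treated in \cite{AJM,MJN}. Shehu et al.\ \cite{SGS} and \c{C}opur et al.\ \cite{Copur} added inertial steps and proved strong convergence.\\

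\noindent
Yao, Jolaoso and Shehu \cite{YJS} considered the scheme
\begin{equation}\label{scheme}
z_{k+1}=(1-\theta_k)z_k+\theta_k\,T\Big(z_k+\frac{1-2\theta_{k-1}}{\theta_{k-1}}(z_k-z_{k-1})\Big),
\end{equation}
whose inertial factor may be negative or greater than one. Their main result \cite[Theorem 3.3]{YJS} states that the scheme converges linearly whenever the $\theta_k$ stay in a compact subinterval of $(0,1)$. Their argument expands two squared norms by a Hilbert space identity and then estimates a quadratic Lyapunov function through a long chain of inequalities. That chain contains an error, which can be repaired (Remark \ref{compare}).\\

\noindent
We know of no other proof that covers all these parameters. The closest general results concern inertial Krasnoselskii--Mann iterations for quasi-contractions, and they also rest on estimates of squared norms. Maul\'en et al.\ \cite[Theorem 9]{MFP} study a different placement of the inertial term, with nondecreasing factors in $[0,1)$. Cortild and Peypouquet \cite[Theorem 2.2]{CP} allow schemes of the form \eqref{scheme}, subject to monotonicity and compatibility conditions on the parameters. They require inertial factors in $[0,1]$, which here means $\theta_k\in[\frac13,\frac12]$.\\

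\noindent
{\bf Contributions.}
\begin{itemize}
\item We prove \cite[Theorem 3.3]{YJS} at full strength. After the classical fact that $T$ is a contraction, which we also prove, the whole argument is an induction with the one-line estimate \eqref{key}. This induction uses no inner products or squared norms.
\item We obtain explicit error bounds that replace the incorrect ones in \cite{YJS}. Their convergence factor is also smaller than the one given by the repair in Remark \ref{compare}.
\end{itemize}

\noindent
The ingredients are known. The description of the extrapolated point as a convex combination is \cite[(16)]{YJS}. The triangle inequality is the usual tool for a relaxed contraction step without inertia (see, e.g., \cite[(22)]{MFP}). Trapping several variables in nested sets is a standard device for asynchronous iterations \cite{BT}. What we add is the choice of variables: the iterate and the \emph{extrapolated point} obey one and the same estimate, so the inertia needs no separate treatment.\\

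\noindent
\textbf{Outline.}
Section \ref{sec:pre} proves the facts about $T$ that we use. Section \ref{sec:main} contains the algorithm, the theorem and its proof. Two scalar examples are computed in Section \ref{sec:ex}, and Section \ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

\begin{dfn}
Let $L,\mu>0$.
\begin{itemize}
\item $\A$ is \emph{$L$-Lipschitz continuous} if $\|\A(u)-\A(v)\|\le L\|u-v\|$ for all $u,v\in H$.
\item $\A$ is \emph{$\mu$-strongly monotone} if $\langle \A(u)-\A(v),u-v\rangle\ge\mu\|u-v\|^2$ for all $u,v\in H$.
\item A sequence $\{u_k\}$ \emph{converges linearly} to $u$ if there are $M\ge0$ and $q\in(0,1)$ with $\|u_k-u\|\le Mq^k$ for all $k$.
\end{itemize}
\end{dfn}

\noindent
The last notion is $R$-linear convergence, which is the sense used in \cite[(24)--(25)]{YJS}. We always take $\mu\le L$, as the Cauchy--Schwarz inequality forces when $H\ne\{0\}$.\\

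\noindent
We quote only two textbook results. The first is Banach's theorem: a map $H\to H$ with Lipschitz constant less than $1$ has exactly one fixed point. The second describes the projection onto a nonempty closed convex set $C\subset H$ \cite[Section 3]{GR}:
\begin{equation}\label{proj}
p=P_C(w)\iff p\in C\ \text{ and }\ \langle w-p,x-p\rangle\le0\ \text{ for all }x\in C.
\end{equation}
Adding two instances of \eqref{proj} shows that $P_C(u)-P_C(v)$ and $(I-P_C)(u)-(I-P_C)(v)$ have a nonnegative inner product. Their sum is $u-v$, so both $P_C$ and $I-P_C$ are nonexpansive.\\

\noindent
The next lemma is classical (cf.\ \cite{NO,NS} and \cite[(17)--(19)]{YJS}).

\begin{lem}\label{lem}
Let $\A$ be $\mu$-strongly monotone and $L$-Lipschitz continuous, let $\gamma>0$, and let $\lambda\ge0$ satisfy
\begin{equation}\label{lambda}
\|P_{K(u)}(w)-P_{K(v)}(w)\|\le\lambda\|u-v\|\quad\text{for all }u,v,w\in H.
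\end{equation}
Then the solutions of \eqref{qvi} are exactly the fixed points of $T$, and $T$ is Lipschitz continuous with constant
\begin{equation}\label{beta}
\beta:=\lambda+\sqrt{1-2\gamma\mu+\gamma^2L^2}.
\end{equation}
\end{lem}

\begin{proof}
The first claim is \eqref{proj} with $C=K(x_*)$, $p=x_*$ and $w=x_*-\gamma\A(x_*)$. For the second, put $u':=u-\gamma\A(u)$ and $v':=v-\gamma\A(v)$. Expanding the square gives $\|u'-v'\|^2\le(1-2\gamma\mu+\gamma^2L^2)\|u-v\|^2$. Hence
\begin{align*}
\|T(u)-T(v)\|&\le\|P_{K(u)}(u')-P_{K(v)}(u')\|+\|P_{K(v)}(u')-P_{K(v)}(v')\|\\
&\le\lambda\|u-v\|+\|u'-v'\|\le\beta\|u-v\|.\qedhere
\end{align*}
\end{proof}

\section{Main Results}\label{sec:main}

The hypotheses and the algorithm below are those of \cite{YJS}.

\begin{asm}\label{asm}
The operator $\A$ is $\mu$-strongly monotone and $L$-Lipschitz continuous, condition \eqref{lambda} holds with $0\le\lambda<1-\sqrt{1-\mu^2/L^2}$, and
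\begin{equation}\label{gamma}
\Big|\gamma-\frac{\mu}{L^2}\Big|<\frac{\sqrt{\mu^2-L^2\lambda(2-\lambda)}}{L^2}.
\end{equation}
\end{asm}

\begin{algorithm}[H]
\caption{The inertial type gradient projection algorithm of \cite{YJS}}\label{alg}
\begin{algorithmic}[1]
\State Fix $0<a\le b<1$, parameters $\theta_k\in[a,b]$ and a point $z_{-1}=z_0\in H$.
\State For $k=0,1,2,\dots$, with $T$ as in \eqref{T}, put
\[
\left\{\begin{array}{l}
y_{k-1}=z_k+\dfrac{1-2\theta_{k-1}}{\theta_{k-1}}(z_k-z_{k-1}),\\[3mm]
x_k=T(y_{k-1}),\\[1mm]
z_{k+1}=(1-\theta_k)z_k+\theta_kx_k.
\end{array}\right.
\]
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{main}
Under Assumption \ref{asm}, the QVI \eqref{qvi} has a unique solution $x_*$, and the sequences $\{x_k\}$ and $\{z_k\}$ of Algorithm \ref{alg} converge linearly to it. More precisely, let $\beta$ be given by \eqref{beta}, and put
\[
\delta:=\min\{a,1-b\},\qquad q:=1-\delta(1-\beta).
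\]
Then $0<q<1$ and, for all $k\ge0$,
\begin{equation}\label{rate}
\|z_k-x_*\|\le q^k\|z_0-x_*\|,\qquad \|x_k-x_*\|\le\beta q^k\|z_0-x_*\|.
\end{equation}
\end{thm}

\begin{proof}
Squaring \eqref{gamma} and multiplying by $L^2$ gives $1-2\gamma\mu+\gamma^2L^2<(1-\lambda)^2$. As $0\le\lambda<1$, this forces $\gamma>0$ and $\beta<1$, so $0<q<1$. By Lemma \ref{lem} and Banach's theorem, \eqref{qvi} has a unique solution $x_*$, and $T(x_*)=x_*$.

Let $B_k$ be the closed ball with centre $x_*$ and radius $r_k:=q^k\|z_0-x_*\|$. We show by induction that
\[
z_k,\ y_{k-1}\in B_k .
\]
This holds for $k=0$ because $y_{-1}=z_0$. If it holds for $k$, then
\begin{equation}\label{x}
\|x_k-x_*\|=\|T(y_{k-1})-T(x_*)\|\le\beta r_k .
\end{equation}
The algorithm gives $z_{k+1}=z_k+\theta_k(x_k-z_k)$, and therefore
\begin{equation}\label{y}
y_k=z_{k+1}+(1-2\theta_k)(x_k-z_k)=z_k+(1-\theta_k)(x_k-z_k).
\end{equation}
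So each of $z_{k+1}$ and $y_k$ has the form $w=(1-t)z_k+tx_k$ with $\delta\le t\le1$. Every such point satisfies
\begin{equation}\label{key}
\|w-x_*\|\le(1-t)r_k+t\beta r_k\le qr_k=r_{k+1}.
\end{equation}
Thus $z_{k+1},y_k\in B_{k+1}$, which completes the induction. The two bounds in \eqref{rate} are $z_k\in B_k$ and \eqref{x}.
\end{proof}

\noindent
The moving set case \cite[Corollary 3.4]{YJS} follows at once.

\begin{cor}
Let $\A$ be $\mu$-strongly monotone and $L$-Lipschitz continuous. Let $K(x)=c(x)+C$, where $C\subset H$ is nonempty, closed and convex, and $c:H\to H$ has Lipschitz constant $\lambda\in[0,1)$. If \eqref{gamma} holds, then so do all the conclusions of Theorem \ref{main}.
\end{cor}

\begin{proof}
We have $P_{K(u)}(w)=w-(I-P_C)(w-c(u))$, and $I-P_C$ is nonexpansive. This gives \eqref{lambda}. The radicand in \eqref{gamma} is positive, that is, $1-\mu^2/L^2<(1-\lambda)^2$. Since $\lambda<1$, Assumption \ref{asm} holds.
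\end{proof}

\noindent
The restriction $\lambda<1$ is left implicit in \cite[Corollary 3.4]{YJS}, and it cannot be dropped. Indeed, $H=\mathbb R$, $\A=I$, $C=\{0\}$, $c(x)=2x$ and $\gamma=1$ satisfy \eqref{gamma} with $\mu=L=1$ and $\lambda=2$, but $\theta_k\equiv\frac12$ gives $z_k=(\frac32)^kz_0$.

\begin{rem}\label{compare}
The proof in \cite{YJS} follows $E_k:=\|x_k-x_*\|^2+\|z_k-x_*\|^2$ and claims that
\begin{equation}\label{false}
E_{k+1}\le\varrho E_k,\qquad\varrho=\max\{\beta^2,\ b(1-\beta^2),\ (1-a)(1-\beta^2)\}.
\end{equation}
The chain \cite[(23)]{YJS} actually arrives at the \emph{sum} of these three numbers, which is $1+(b-a)(1-\beta^2)\ge1$. Example \ref{ex1} shows that \eqref{false} is false.

The argument can be repaired. Keeping the expansions \cite[(21)--(22)]{YJS} and discarding their negative terms gives
\begin{align*}
E_{k+1}&\le\big(1-(1-\theta_k)(1-\beta^2)\big)\|x_k-x_*\|^2+\big(1-\theta_k(1-\beta^2)\big)\|z_k-x_*\|^2\\
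&\le\big(1-\delta(1-\beta^2)\big)E_k.
\end{align*}
Estimate \eqref{key} replaces both expansions, the function $E_k$ and the collection of coefficients. It also gives a strictly smaller factor for the squared errors, since
\[
q^2=1-\delta(1-\beta^2)-\delta(1-\delta)(1-\beta)^2 .
\]
\end{rem}

\begin{rem}$\,$\\
(a) The induction uses only that $\|T(u)-x_*\|\le\beta\|u-x_*\|$ for all $u$. Hence \eqref{rate} holds for any such map, with $\beta<1$, on any normed space.\\

\noindent
(b) Using two radii removes the bounds on the parameters. Let $\theta_k\in(0,1]$ be arbitrary, and put
\[
s:=\sqrt\beta,\qquad R_k:=\|z_0-x_*\|\prod_{j=0}^{k-1}\big(1-(1-s)\theta_j\big),
\]
so that $R_{k+1}\ge sR_k$. We claim that $\|z_k-x_*\|\le R_k$ and $\|x_k-x_*\|\le sR_k$. For $k=0$ this follows from $\beta\le s$. If it holds for $k$, then $\|y_k-x_*\|\le R_k$ by \eqref{y}, and so
\begin{align*}
\|z_{k+1}-x_*\|&\le(1-\theta_k)R_k+\theta_ksR_k=R_{k+1},\\
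\|x_{k+1}-x_*\|&\le s^2R_k\le sR_{k+1}.
\end{align*}
Both sequences therefore converge strongly when $\sum_k\theta_k=\infty$, and linearly when $\inf_k\theta_k>0$.
\end{rem}

\section{Numerical Examples}\label{sec:ex}

Both examples are computed exactly. We take $H=\mathbb R$, $K(x)\equiv\mathbb R$, $\A(x)=x$ and $z_0=1$. Then $\mu=L=1$, $\lambda=0$, $x_*=0$ and $T(u)=(1-\gamma)u$. Assumption \ref{asm} reduces to $0<\gamma<2$.

\begin{exm}[The bounds are attained]\label{ex1}
Let $0<\gamma<1$ and $\theta_k\equiv a=b=\frac12$, so that $\beta=1-\gamma$ and $q=\frac{1+\beta}2$. Here $y_{k-1}=z_k$, whence $z_k=q^k$ and $x_k=\beta q^k$. Both inequalities in \eqref{rate} are equalities. For $\gamma=\frac12$ we get $E_{k+1}=\frac9{16}E_k>0$ for every $k$, whereas $\varrho=\frac38$. This contradicts \eqref{false}.
\end{exm}

\begin{exm}[The convergence need not be $Q$-linear]
Let $\gamma=\frac32$, so that $T(u)=-u/2$. Take $\theta_k=\frac12$ for odd $k$ and $\theta_k=\theta$ for even $k$. Then $y_{2j-1}=z_{2j}$, so the iteration repeats itself up to scale after every two steps.
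\begin{itemize}
\item For $\theta=\frac23$ we find $(x_0,z_1,y_0,x_1,z_2)=(-\frac12,0,\frac12,-\frac14,-\frac18)$. Hence $z_{2j}=(-\frac18)^j$ and $z_{2j+1}=0$.
\item For $\theta=\frac13$ we find $(x_0,z_1,y_0,x_1,z_2)=(-\frac12,\frac12,0,0,\frac14)$. Hence $x_{2j}=-\frac12\cdot4^{-j}$ and $x_{2j+1}=0$.
\end{itemize}
The error of either sequence can thus increase infinitely often. In particular, $R$-linear convergence in Theorem \ref{main} cannot be strengthened to a step-by-step ($Q$-linear) decrease of $\|z_k-x_*\|$ or of $\|x_k-x_*\|$.
\end{exm}

\section{Conclusion}\label{sec:end}

In the algorithm of Yao, Jolaoso and Shehu, the new iterate and the new extrapolated point both lie on the segment from $z_k$ to $x_k$, at least a fixed fraction of the way along it. Combined with the contraction property of the projection step, this proves their linear convergence theorem by the triangle inequality. The argument supplies a correct explicit rate, and it applies unchanged to contractions on Banach spaces.

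\end{document}
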